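\documentclass[onecolumn]{IEEEtran}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rea}{\mathbb{R}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}

\title{\LARGE \bf A short proof of a corrected consensus theorem for second-order\\ multi-agent systems with non-periodic sampled-data exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We revisit the theorem of Zareh, Dimarogonas, Franceschelli, Johansson and Seatzu on PD-type consensus over a connected undirected graph, with non-periodic sampling intervals bounded from above. It asserts that two linear matrix inequalities (LMIs) per mode, with parameter $\alpha$, give convergence to a common fixed position at rate $\alpha$. As printed, the theorem is false: the agents may drift forever, the rate can fail for every sampling sequence, and one sign in the LMIs is wrong. With that sign corrected, we prove that the disagreement always decays at rate $\alpha$, and we determine exactly when the full conclusion holds. Convergence to a fixed position is exponential, possibly at a smaller rate, if the intervals are bounded away from zero, and almost surely if they are independent and identically distributed. The proof consists of one algebraic identity and the energy balance of a damped oscillator. It needs no Lyapunov--Krasovskii functional, integral inequality, Schur complement or distinction between damping regimes.

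\section{Introduction}

Consensus protocols let a group of agents agree on a common state through local communication \cite{ren2005}. For mobile robots the natural model is a double integrator, and the goal is to meet at a point and stop there. A robot can measure its own state continuously, but it hears from its neighbors only at discrete and often irregular times. The network is then an aperiodic sampled-data system; see \cite{hetel2017} for a survey.

Such systems are commonly studied as time-delay systems, following Fridman {\em et al.} \cite{fridman2004}. Naghshtabrizi {\em et al.} \cite{nht2008}, Fridman \cite{fridman2010} and Seuret \cite{seuret2012} refined this approach with functionals that depend on the time elapsed since the last sample. Zareh {\em et al.} \cite{zareh} applied a functional of this type to a PD-type consensus protocol, and later treated uncertain topologies \cite{zareh2}. The proof in \cite{zareh}, which is the only one of their theorem that we know, has two parts. For the average motion, it solves a differential equation explicitly in three damping regimes. For the other modes, it differentiates an integral functional, splits the integral, bounds the pieces by the inequalities of Young and Jensen, and concludes by convexity and a Schur complement.

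In this paper we replace the first part by an energy balance and the second by the identity \eqref{identity}. The main step is to remove the integral from the functional and to put its Jensen lower bound in its place. The result is an ordinary function of the state, the last sample and the elapsed time. Its derivative, plus $2\alpha$ times the function, equals a weighted mean of the two LMI forms minus a square.

The theorem of \cite{zareh} cannot be proved as printed, and we give counterexamples. We correct one sign in its LMIs and then prove its conclusion for every sampling sequence and initial state for which that conclusion is true (Theorem~\ref{main}).

Several ingredients are borrowed. The modal decomposition is that of \cite{cepeda2011,zareh}, and our function is a modification of the functional in \cite{zareh}. Testing an LMI on the mean slope of the trajectory, and interpolating between two LMIs, come from \cite{fridman2010} and are also used in \cite{zareh2}. The Jensen bound and its affine relaxations are compared by Briat \cite{briat2011}, there as estimates for the derivative of a functional. Finite-dimensional Lyapunov functions that depend on the elapsed time are well established \cite{briat2013}, and Lee and Park \cite{lee2017} also build a Lyapunov term from an integral inequality. We have not found the identity \eqref{identity} or the corrections below in earlier work.

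Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:prob} describes the protocol and the claim of \cite{zareh}. Section~\ref{sec:conv} contains the whole proof. Section~\ref{sec:ex} gives the counterexamples that concern the average motion, and Section~\ref{sec:concl} concludes. Appendix~A deals with the printed sign.

\section{Notation and Preliminaries}\label{sec:not}

Let $\mathcal{G}$ be a connected undirected graph on $n\ge2$ nodes, without self loops. Node $i$ has neighbor set $\mathcal{N}_i$ and degree $\delta_i$. We write $A_d$ for the adjacency matrix, $\Delta=\mathrm{diag}(\delta_1,\ldots,\delta_n)$, and $W_d=\Delta^{-1}A_d$. The degree-weighted average of $p\in\rea^n$ is
$$\bar p=\frac{\sum_i\delta_ip_i}{\sum_i\delta_i}.$$

\begin{lemma}\label{lem:graph}
The matrix $W_d$ has real eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and a corresponding basis of eigenvectors $u_1=\vec1,u_2,\ldots,u_n$ that is orthogonal for the inner product $p^T\Delta q$.
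\end{lemma}

{\em Proof:} Since $\Delta W_d$ is symmetric, $W_d$ is self-adjoint for this inner product. Moreover $W_d\vec1=\vec1$, and $p^T\Delta(I-W_d)p$ is the sum of $(p_i-p_j)^2$ over the edges. By connectivity this sum is positive unless $p$ is a multiple of $\vec1$. \hfill$\square$

For $P>0$ we put $\|p\|_P^2=p^TPp$. A star marks a block determined by symmetry. A quantity {\em decays at rate} $r$ if it is $O(e^{-rt})$ as $t\to\infty$.

\section{Problem Statement}\label{sec:prob}

A sequence of sampling times is {\em admissible} if
$$t_0=0,\qquad 0<T_k:=t_{k+1}-t_k\le\bar\tau,\qquad t_k\to\infty .$$
Our results hold for each admissible sequence, so they apply to random sampling path by path. For $t\in[t_k,t_{k+1})$ the positions and velocities, which are continuous in $t$, obey
\begin{equation}\label{protocol}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\frac1{\delta_i}\sum_{j\in\mathcal{N}_i}\big(k_px_j(t_k)+k_dv_j(t_k)\big)-k_px_i(t)-k_dv_i(t).
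\end{equation}
We take $k_p,k_d>0$. This is no restriction, since the LMIs force it (see the remark after Lemma~\ref{lem:lmi}). Set
$$A=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\k_p&k_d\end{bmatrix}.$$

Theorem~4 of \cite{zareh} assumes that two LMIs with a parameter $\alpha>0$ are feasible for each of $\lambda_2,\ldots,\lambda_n$. It asserts that $x(t)\to\gamma\vec1$ for some $\gamma\in\rea$ and $v(t)\to\vec0$, exponentially and at rate at least $\alpha$. There are three obstacles to this statement.
\begin{enumerate}
\item Each sampling interval multiplies $\bar v$ by a factor of modulus less than one. The proof in \cite{zareh} infers that the product of these factors tends to zero, which need not be so (Section~\ref{sec:ex}-A).
\item The LMIs do not involve $\lambda_1$, and $\bar v$ may decay at a rate below $\alpha$ for every admissible sequence (Section~\ref{sec:ex}-B).
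\item One term in the LMIs has the wrong sign. With the printed sign, even the disagreement may fail to decay at rate $\alpha$ (Appendix~A).
\end{enumerate}
Our aim is to prove the statement with the sign corrected, under the exact condition that the first two obstacles require.

\section{Convergence properties}\label{sec:conv}

We first decouple the modes and analyze them separately. We then return to the agents.

\subsection{Stability analysis}

Write $x(t)=\sum_iz_i(t)u_i$ and $y_i=[z_i\ \ \dot z_i]^T$. Then \eqref{protocol} becomes
\begin{equation}\label{mode}
\dot y_i(t)=Ay_i(t)+\lambda_iBy_i(t_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
By orthogonality, $y_1=[\bar x\ \ \bar v]^T$. This mode is described by the solution $\beta$ of
\begin{equation}\label{osc}
\ddot\beta+k_d\dot\beta+k_p\beta=0,\qquad\beta(0)=1,\quad\dot\beta(0)=0 .
\end{equation}

\begin{lemma}\label{lem:uem}
For $0\le\tau\le T_k$ we have $\bar v(t_k+\tau)=\beta(\tau)\bar v(t_k)$. Moreover, there is $c>0$, depending only on $k_p,k_d,\bar\tau$, such that $|\beta(\tau)|\le e^{-c\tau^2}$ on $[0,\bar\tau]$.
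\end{lemma}

{\em Proof:} For $i=1$, equation \eqref{mode} gives
$$\dot{\bar v}=-k_p\big(\bar x-\bar x(t_k)\big)-k_d\big(\bar v-\bar v(t_k)\big).$$
Hence $\dot{\bar v}(t_k^+)=0$, and differentiating shows that $\bar v$ satisfies the differential equation in \eqref{osc}. The first claim follows by uniqueness. For $\tau>0$, the energy balance
$$k_p\beta(\tau)^2+\dot\beta(\tau)^2=k_p-2k_d\int_0^\tau\dot\beta(s)^2\,ds<k_p$$
gives $|\beta(\tau)|<1$. Thus $(1-|\beta(\tau)|)/\tau^2$ is positive and continuous on $(0,\bar\tau]$, with limit $k_p/2$ at $0$. Its infimum $c$ is therefore positive, and $|\beta(\tau)|\le1-c\tau^2\le e^{-c\tau^2}$. \hfill$\square$

\medskip
We turn to the other modes and drop the index $i$. Given $\lambda$, $\alpha>0$, positive definite $P,R,S\in\rea^{2\times2}$ and $Q=\left[\begin{smallmatrix}Q_1\\Q_2\end{smallmatrix}\right]\in\rea^{4\times2}$, let $\Psi(h)$ be the symmetric matrix with blocks
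\begin{align*}
\Psi_{11}&=PA+A^TP+2\alpha P-S-2\alpha R-Q_1-Q_1^T+h(SA+A^TS+A^TRA+2\alpha S),\\
\Psi_{12}&=\lambda PB+S+2\alpha R+Q_1-Q_2^T+h(\lambda SB-A^TS+\lambda A^TRB-2\alpha S),\\
\Psi_{22}&=-S-2\alpha R+Q_2+Q_2^T+h(\lambda^2B^TRB-\lambda B^TS-\lambda SB+2\alpha S).
\end{align*}
The two LMIs are
\begin{equation}\label{lmi}
\Psi(\bar\tau)<0,\qquad
\begin{bmatrix}\Psi(0)&\bar\tau Q\\ *&-\bar\tau(1-2\alpha\bar\tau)R\end{bmatrix}<0 .
\end{equation}
They are (24) and (25) of \cite{zareh}, except that the last term of $\Psi_{22}$ is printed there as $-2\alpha hS$. That sign is a slip in expanding $2\alpha h\|y(t)-y(t_k)\|_S^2$; the functional of \cite{zareh} itself produces $+2\alpha hS$.

The blocks are easier to read as a quadratic form. For $y,b\in\rea^2$ put $\eta=[y^T\ b^T]^T$, $\xi=y-b$ and $f=Ay+\lambda Bb$. Then
\begin{equation}\label{form}
\eta^T\Psi(h)\eta=F+hG-2\eta^TQ\xi,
\end{equation}
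where
$$F=2y^TPf+2\alpha\|y\|_P^2-\|\xi\|_S^2-2\alpha\|\xi\|_R^2,\qquad
G=2\xi^TSf+\|f\|_R^2+2\alpha\|\xi\|_S^2 .$$

\begin{lemma}\label{lem:lmi}
If \eqref{lmi} holds, then for every admissible sequence the solutions of \eqref{mode} with $\lambda_i=\lambda$ satisfy $\|y(t)\|_P\le e^{-\alpha t}\|y(0)\|_P$ for all $t\ge0$.
\end{lemma}

{\em Proof:} For $t\in(t_k,t_{k+1})$ take $y=y(t)$ and $b=y(t_k)$, so that $f=\dot y=\dot\xi$. Let $\tau=t-t_k$, let $m=\xi/\tau$ be the mean slope since the last sample, and define
$$V=\|y\|_P^2+(\bar\tau-\tau)\big(\|\xi\|_S^2+\tau\|m\|_R^2\big).$$
From $\tau\dot m=f-m$ we get $\frac{d}{dt}\big(\tau\|m\|_R^2\big)=\|f\|_R^2-\|f-m\|_R^2$. Using also $\tau^2\|m\|_R^2=\|\xi\|_R^2$, we find
$$\dot V+2\alpha V=F+(\bar\tau-\tau)\big(G-\|f-m\|_R^2\big)-\tau(1-2\alpha\bar\tau)\|m\|_R^2 .$$
Evaluate the first LMI at $\eta$ and the second at $(\eta,m)$. By \eqref{form},
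\begin{align*}
L_1&:=F-2\eta^TQ\xi+\bar\tau G\le0,\\
L_2&:=F-2\eta^TQ\xi+2\bar\tau\eta^TQm-\bar\tau(1-2\alpha\bar\tau)\|m\|_R^2\le0 .
\end{align*}
Average these with weights $1-\tau/\bar\tau$ and $\tau/\bar\tau$. The terms in $Q$ cancel because $\xi=\tau m$, and so
\begin{equation}\label{identity}
\dot V+2\alpha V=\Big(1-\frac\tau{\bar\tau}\Big)L_1+\frac\tau{\bar\tau}L_2-(\bar\tau-\tau)\|f-m\|_R^2\le0 .
\end{equation}
As $t\downarrow t_k$ the slope $m$ stays bounded, so $V\to\|y(t_k)\|_P^2$. Therefore
$$\|y(t)\|_P^2\le V\le e^{-2\alpha(t-t_k)}\|y(t_k)\|_P^2 .$$
The outer inequality extends to $t=t_{k+1}$ by continuity, and induction on $k$ finishes the proof. \hfill$\square$

\medskip
{\em Remark.} Taking $b=y$ in $\Psi(0)<0$ gives $y^TP(A+\lambda B)y<0$ for $y\ne0$. Thus the characteristic polynomial $s^2+(1-\lambda)(k_ds+k_p)$ of $A+\lambda B$ is Hurwitz. For $\lambda=\lambda_2<1$ this forces $k_p,k_d>0$.

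\subsection{Consensus among agents}

\begin{theorem}\label{main}
Let $\mathcal{G}$ be connected and undirected, and let $\alpha>0$. Suppose that for each $i=2,\ldots,n$ the LMIs \eqref{lmi} with $\lambda=\lambda_i$ have a solution $P_i,R_i,S_i>0$, $Q_i$. Then, for every admissible sampling sequence and every solution of \eqref{protocol}, the following hold.
\begin{enumerate}
\item[(a)] The disagreement $\|x-\bar x\vec1\|+\|v-\bar v\vec1\|$ decays at rate $\alpha$.
\item[(b)] Let $0<r\le\alpha$. There is $\gamma\in\rea$ such that $\|x-\gamma\vec1\|+\|v\|$ decays at rate $r$ if and only if
\begin{equation}\label{cond}
\bar v(0)\prod_{j<k}\beta(T_j)=O(e^{-rt_k})\qquad\text{as }k\to\infty .
\end{equation}
\item[(c)] Condition \eqref{cond} holds with $r=\alpha$ if $\bar v(0)=0$. For arbitrary $\bar v(0)$, it holds with $r=\min\{\alpha,c\varepsilon\}$, where $c$ is as in Lemma~\ref{lem:uem}, if $\varepsilon>0$ satisfies
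\begin{equation}\label{dwell}
\sum_{j<k}T_j^2\ge\varepsilon t_k\qquad\text{for all large }k .
\end{equation}
\end{enumerate}
\end{theorem}

{\em Proof:} We have $x-\bar x\vec1=\sum_{i\ge2}z_iu_i$ and $v-\bar v\vec1=\sum_{i\ge2}\dot z_iu_i$, so (a) follows from Lemma~\ref{lem:lmi}.

By Lemma~\ref{lem:uem}, the left side of \eqref{cond} is $\bar v(t_k)$, so \eqref{cond} is necessary in (b). Conversely, $|\bar v(t)|\le|\bar v(t_k)|$ on $[t_k,t_{k+1}]$ and $T_k\le\bar\tau$, so \eqref{cond} makes $\bar v$ decay at rate $r$. Put $\gamma=\bar x(0)+\int_0^\infty\bar v$. Then $\gamma-\bar x(t)=\int_t^\infty\bar v$ also decays at rate $r$, and (a) completes (b).

Finally, (c) follows from $\prod_{j<k}|\beta(T_j)|\le\exp(-c\sum_{j<k}T_j^2)$. \hfill$\square$

\medskip
Part (b) with $r=\alpha$ is the conclusion of \cite{zareh}, together with the exact condition for its validity. It applies, for instance, whenever the agents start at rest. Condition \eqref{dwell} holds if $T_k\ge\varepsilon$ for all $k$. If the $T_k$ are independent and identically distributed in $(0,\bar\tau]$, then by the strong law of large numbers it holds almost surely for any $\varepsilon<\mathbb{E}[T_0^2]/\mathbb{E}[T_0]$.

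\section{Examples}\label{sec:ex}

We show that \eqref{cond} does not follow from the LMIs. Take any connected graph and the gains $k_p=1$, $k_d=2$ used in the simulations of \cite{zareh}.

We first check that the LMIs are feasible. Each $A+\lambda_iB$ with $i\ge2$ is Hurwitz, so there are $\alpha>0$ and $P_i>0$ with
$$H_i:=P_i(A+\lambda_iB)+(A+\lambda_iB)^TP_i+2\alpha P_i<0 .$$
Choose $Q_i=0$, $R_i=I$ and $S_i=sI$. Since $f=(A+\lambda_iB)y-\lambda_iB\xi$,
\begin{equation}\label{feas}
F=y^TH_iy-2\lambda_iy^TP_iB\xi-(s+2\alpha)\|\xi\|^2 .
\end{equation}
This is negative definite in $(y,\xi)$ for large $s$. Fix such an $s$. Then $\Psi(0)<0$, and \eqref{lmi} holds for all small $\bar\tau$. The same matrices satisfy the LMIs printed in \cite{zareh}, since these only subtract $4\alpha hS_i$ from $\Psi_{22}$. The two examples below therefore apply with either sign.

For these gains $\beta(\tau)=(1+\tau)e^{-\tau}$. This function is decreasing and is at least $e^{-\tau^2/2}$, so
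\begin{equation}\label{lower}
|\bar v(t_k)|\ge|\bar v(0)|\exp\Big(-\frac12\sum_{j<k}T_j^2\Big).
\end{equation}

\subsection{The agents may never stop}

Let $T_k=\bar\tau/(k+2)$, $x(0)=\vec0$ and $v(0)=\vec1$. The sequence is admissible and $\sum_kT_k^2<\bar\tau^2$. All agents move together, and by \eqref{lower} their velocity stays above $e^{-\bar\tau^2/2}$. Their position tends to infinity. This also contradicts Lemma~2 of \cite{zareh}, which is reused in \cite{zareh2}.

\subsection{The rate may fail for every sampling sequence}

Let $\bar\tau<2\alpha$ and $\bar v(0)\ne0$. Since $\sum_{j<k}T_j^2\le\bar\tau t_k$, inequality \eqref{lower} gives $|\bar v(t_k)|\ge|\bar v(0)|e^{-\bar\tau t_k/2}$. Hence $v$ does not decay at rate $\alpha$ for any admissible sequence, whether periodic, random or otherwise.

The same happens for the values $\bar\tau=1$ and $\alpha=0.38$ reported in \cite{zareh}. On $[0,1]$ we have $\log(1+\tau)\ge\tau\log2$, so a nonzero $\bar v$ cannot decay at a rate above $1-\log2<0.31$.

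\section{Conclusions and future work}\label{sec:concl}

With the corrected sign, the LMIs of \cite{zareh} make the agents agree at rate $\alpha$ under every admissible sampling sequence, and this follows from the single identity \eqref{identity}. Whether the agents also stop, and how fast, is decided by the scalar product in \eqref{cond}.

Two questions remain.

--- For the printed sign, Appendix~A disproves the rate $\alpha$ and proves a smaller rate under an additional bound on $S_i$. We have not decided whether the printed LMIs alone imply that the disagreement decays at some positive rate.

--- Lemma~\ref{lem:lmi} uses nothing about the form or size of $A$ and $B$. It would be of interest to find similar identities for the sharper LMIs that are obtained from Wirtinger-type inequalities.

\section*{Appendix A}

This appendix is not needed for Theorem~\ref{main}. By the {\em printed LMIs} we mean \eqref{lmi} with the sign used in \cite{zareh}. The second LMI is unchanged, and the quadratic form of the first becomes $L_1-4\alpha\bar\tau\|b\|_S^2$.

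\begin{proposition}
\begin{enumerate}
\item[(i)] Suppose that the printed LMIs hold for $i=2,\ldots,n$, with $S_i\le\kappa P_i$ and $2\kappa\bar\tau<1$. Then (a)--(c) of Theorem~\ref{main} hold with $\alpha(1-2\kappa\bar\tau)$ in place of $\alpha$.
\item[(ii)] There is a two-agent system with periodic sampling that satisfies the printed LMIs and has a solution with $\bar v(0)=0$ whose disagreement does not decay at rate $\alpha$.
\end{enumerate}
\end{proposition}

{\em Proof of (i):} Now $L_1\le4\alpha\bar\tau\kappa\|b\|_P^2$, so the equality in \eqref{identity} gives
$$\dot V+2\alpha V\le4\alpha\kappa(\bar\tau-\tau)\|b\|_P^2 .$$
The second LMI forces $2\alpha\bar\tau<1$, hence $\bar\tau-\tau\le\bar\tau e^{-\tau/\bar\tau}\le\bar\tau e^{-2\alpha\tau}$. Integrating,
$$e^{2\alpha\tau}V\le(1+4\alpha\kappa\bar\tau\tau)\|b\|_P^2\le e^{4\alpha\kappa\bar\tau\tau}\|b\|_P^2 .$$
This proves Lemma~\ref{lem:lmi} with rate $\alpha(1-2\kappa\bar\tau)$, and the proof of Theorem~\ref{main} applies as before.

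\medskip
{\em Proof of (ii):} Take two agents, so that $\lambda_2=-1$, and let $k_p=4$, $k_d=1$. The matrix $C=A-B$ has eigenvalues $-1\pm\sqrt{-7}$. Over an interval of length $T$, the mode $y_2$ is multiplied by
$$M(T)=I+TC+\tfrac12T^2AC+O(T^3).$$
Since $\operatorname{tr}C=-2$, $\det C=8$ and $\operatorname{tr}AC=-10$, we have
$$\det M(T)=1-2T+3T^2+O(T^3),$$
which exceeds $e^{-2T}$ for small $T>0$.

Fix $\bar\tau>0$ with $\bar\tau(2\|A\|+\|C\|^2+2)<1$. Next fix a period $T<\bar\tau$ with $\det M(T)>e^{-2T}$, and then $\alpha\in[\frac12,1)$ with $\det M(T)>e^{-2\alpha T}$. The spectral radius of $M(T)$ exceeds $e^{-\alpha T}$. Hence some solution with $y_1=0$ has a disagreement that does not decay at rate $\alpha$.

It remains to solve the printed LMIs. Since $\alpha<1$, there is $P_0>0$ with $P_0C+C^TP_0+2\alpha P_0<0$. Take $Q=0$, $S=I$, $P=P_0/s$ and $R=I/s$. Then $sF$ has the form \eqref{feas} and $2\alpha\bar\tau<1$, so the second LMI holds for large $s$. As $s\to\infty$, the quadratic form of the first printed LMI tends to
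$$-\|\xi\|^2+\bar\tau\big(2\xi^T(A\xi+Cb)+2\alpha\|\xi\|^2-4\alpha\|b\|^2\big).$$
Because $2\xi^TCb\le\|C\|^2\|\xi\|^2+\|b\|^2$ and $\frac12\le\alpha<1$, this limit is at most
$$-\big(1-\bar\tau(2\|A\|+\|C\|^2+2)\big)\|\xi\|^2-\bar\tau\|b\|^2,$$
which is negative definite. So the first printed LMI also holds for large $s$. \hfill$\square$

\end{document}
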